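# How Bad Can Bailout Stigma Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the worst case of bailout stigma in the two-period model of Che, Choe and Rhee. Suppose asset quality has a log-concave density and the market would freeze partially without intervention. Then, under every menu of unrationed purchase offers and every disclosure rule, the post-bailout market retains more than half of its laissez-faire volume in every equilibrium. One half cannot be improved: a single transparent offer can nearly halve a market that would have funded almost every firm, cutting total investment by nearly a quarter. For arbitrary densities, the tight fraction is $1/e$ if disclosure is deterministic and zero if it may be random.

---

A government that rescues firms in a crisis also produces information about them. Investors note who came forward, and firms will pay to avoid the resulting inference. In 2007–2008, banks borrowed elsewhere at a premium rather than use the Federal Reserve's discount window (Armantier et al., 2015). Che, Choe and Rhee (2024), henceforth CCR, show that such stigma can damage the whole market. In their *short-lived stimulation equilibria*, the market that opens after a bailout is thinner than it would have been with no bailout. They give no general bound on this loss. In their uniform example, it is more than offset by the investment that the bailout itself finances.

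This paper determines how large the loss can be. Firms sell assets of privately known quality in each of two periods, and the government intervenes only in the first. It may post any menu of purchase offers, provided it does not ration them, and may disclose firms' choices in any way. The table gives the infimum, over economies, policies and equilibria, of second-period volume relative to laissez-faire.

| Distribution of asset quality | Deterministic disclosure | Arbitrary disclosure |
|---|:---:|:---:|
| Log-concave density, partial freeze | $1/2$ | $1/2$ |
| Any density | $1/e$ | $0$ |

Our main result is the first row. For each such economy, we compute a floor below which no second-period price can fall. A transparent menu of two offers attains the floor whenever the floor price suffices to fund a project. Further programs, leaks and selective announcements cannot deepen the freeze beyond it.

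The floor comes from self-selection. A stigmatized pool stays frozen only if it contains so many bad assets that bidding for the good ones does not pay. Since firms choose their own programs, incentive compatibility limits how heavily bad assets can be concentrated in the worst pool. Without this constraint, a binary public signal could destroy nearly all trade even under log-concavity.

The simplest policy already makes the bound tight. We construct log-concave economies in which laissez-faire funds almost all projects, yet one transparent offer has an equilibrium in which almost half of the firms go unfunded in the second period. These economies violate an auxiliary distributional condition that CCR impose and we do not. A fall in total investment, however, is possible under all of their assumptions. We give one such economy in which, with equally weighted periods, *every* offer in the range they study has an equilibrium with less total investment than laissez-faire.

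Section I sets out the model, and Section II defines the floor. Section III establishes the lower bound. Section IV studies a single transparent offer, and Section V drops log-concavity. Section VI reviews related work, and Section VII concludes. Proofs are in the Appendix.

## I. Model

The model is that of CCR. There is a unit mass of firms. Each privately knows the value $\theta\in[0,1]$ of its assets, which has cdf $F$ and density $f$. A firm can sell one unit in each period $t=1,2$. A sale at a price $p\ge I>0$ funds a project with net return $S>0$, so the seller gains $p+S-\theta$. No trade takes place at prices below $I$. Second-period payoffs have weight $\delta\in(0,1]$; CCR study the limit $\delta\to1$.

A *policy* consists of a nonempty menu of programs and a disclosure rule. Program $a$ buys the first-period unit at price $p_a$ from every firm that chooses it. These prices are bounded and are at least the laissez-faire price $p_0$ defined below. The disclosure rule assigns a distribution over public signals to each program, and one to non-participation. Menus and signal spaces may be infinite. Disclosure is *deterministic* if all these distributions are degenerate, and *transparent* if the signal states which program, if any, the firm chose.

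Competitive, short-lived buyers also make offers in both periods. Their first-period offers and purchases are not observed later. Hence a firm that sells to the market in $t=1$ and a firm that *holds out* draw their signals from the same distribution.

We describe an offer $p$ by its *cutoff* $p+S$, and the absence of an offer by the cutoff $0$. Let $C\in\{0\}\cup[I+S,\infty)$ be the second-period cutoff facing a randomly drawn firm. It is a function of the firm's signal $s$. A first-period action $a$ yields

$$u_a(\theta)=q_a\,(p_a+S-\theta)+\delta\,\mathbb E_a[(C-\theta)^+],$$

where $q_a=0$ for holding out and $q_a=1$ for any sale. Write $U=\sup_a u_a$.

We use perfect Bayesian equilibrium with CCR's Bertrand requirement.

- **(E1)** Each firm chooses an action attaining $U(\theta)$.
- **(E2)** After almost every signal, $\mathbb E[(\theta+S-C)\mathbf 1\{\theta<C\}\mid s]=0$. Moreover, $\mathbb E[(\theta+S-x)\mathbf 1\{\theta<x\}\mid s]<0$ whenever $x>C$, $x\ge I+S$ and $\Pr(\theta<x\mid s)>0$. After an off-path signal, the same holds for some belief.
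- **(E3)** First-period buyers break even. If a positive mass of firms strictly prefer a deviating offer $p\ge I$ to their equilibrium actions, that offer makes a loss on those firms.

Let $V_2=\Pr(\theta<C)$ denote second-period volume, and let $V$ denote the total mass of projects funded over the two periods.

## II. Preliminary Analysis

A buyer who offers cutoff $x$ to the whole population earns

$$\pi(x)=\int_0^x(\theta+S-x)\,dF(\theta)=SF(x)-\int_0^xF(\theta)\,d\theta .$$

The laissez-faire cutoff $\theta_0$ is the largest zero of $\pi$. Writing $m(x)=\mathbb E[\theta\mid\theta\le x]$, the laissez-faire price is $p_0=\theta_0-S=m(\theta_0)$. We assume $p_0\ge I$ throughout, since otherwise there is no trade to lose. Laissez-faire thus gives $V_2=F(\theta_0)$ and $V=2F(\theta_0)$.

Call the economy *regular* if $f$ is positive and weakly log-concave on $(0,1)$ and $\theta_0<1$. Let $h=-\pi'=F-Sf$.

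**Lemma 1.** *In a regular economy:*

*(i) $\pi>0$ on $(0,\theta_0)$, and $h(\theta_0)>0$.*

*(ii) If $k<\theta_0$ and $h(k)>0$, then $\pi(x)<\pi(k)-h(k)(x-k)$ for all $x>k$, and*

$$F(\theta_0)-F(k)\le f(k)\,\frac{\pi(k)}{h(k)}.\tag{1}$$

*Proof.* See Appendix A.1. ∎

In a regular economy, for $k\in(S,\theta_0]$, define $\tau(k)\in(0,k]$ by $m(\tau(k))=k-S$. Among groups of firms of a given mass, the one consisting of the lowest types has the lowest mean. Hence $F(\tau(k))$ is the largest possible mass of a group with mean $k-S$.

Call $k$ *sustainable* if

$$F(\tau(k))\ge Sf(k).\tag{2}$$

To interpret this, consider a pool that trades at price $k-S$ and contains all types just above $k$. A marginally higher bid earns $Sf(k)$ on new sellers. Its cost is the mass of existing sellers, which is at most $F(\tau(k))$. If (2) fails, buyers bid the price up.

Condition (2) fails for $k$ near $S$. It holds strictly at $k=\theta_0$, because $\tau(\theta_0)=\theta_0$ and $h(\theta_0)>0$. There is therefore a smallest sustainable cutoff $\underline\theta\in(S,\theta_0)$, at which (2) binds. We call it the *floor*.

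Finally, let $M_0(k)=F(k)-F(\tau(k))$. Then $k$ is sustainable if and only if $M_0(k)\le h(k)$. For $k<\theta_0$,

$$0<\pi(k)=\int_{\tau(k)}^k(\theta+S-k)\,dF<S\,M_0(k).\tag{3}$$

## III. A Floor on Post-Bailout Trade

**Theorem 1 (The floor).** *Suppose the economy is regular.*

*(i) In every equilibrium of every policy, $C\ge\underline\theta$ almost surely, and almost all types below $\underline\theta$ sell in both periods.*

*(ii) Consequently,*

$$V_2\ge F(\underline\theta)>\tfrac12F(\theta_0).$$

*If non-participants all receive the same signal, then also $V>\frac34\cdot2F(\theta_0)$.*

*(iii) If $I\le\underline\theta-S$, some transparent menu of two programs has an equilibrium with $V_2=F(\underline\theta)$.*

*Proof.* See Appendix A.2. ∎

The difficulty in part (i) is that disclosure may scatter firms over a continuum of pools, none of which contains all the marginal types. To see the idea, suppose first that the lowest cutoff $k$ is isolated, and that types just above $k$ face it with probability $\nu$. Those types do not sell at cutoff $k$, so facing it hurts them less than it hurts lower types. Incentive compatibility then implies that no lower type faces it with probability above $\nu$. The pool's sellers therefore have mass at most $\nu F(\tau(k))$, while a marginally higher bid earns $\nu Sf(k)$. The factor $\nu$ cancels, leaving (2).

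In general the lowest cutoff need not be isolated or have positive probability. The proof handles this by weighting each pool by $(k+\varepsilon-C)^+$ and letting $\varepsilon\to0$.

**Remark 1 (The role of self-selection).** Theorem 1 fails for exogenous information. There are regular economies with $F(\theta_0)$ arbitrarily close to one in which a binary public signal of $\theta$ leaves an arbitrarily small volume of trade. Appendix A.4 gives the construction.

## IV. A Single Transparent Offer

### IV.1 Short-Lived Stimulation Equilibria

Consider one transparent offer $p_g>p_0$, and let $c=p_g+S$. A *short-lived stimulation equilibrium* (SSE) has the structure identified in CCR's Theorem 3. Types below a cutoff $k<\theta_0$ sell twice. A mass $M\in(0,F(k))$ of them sell to the market in $t=1$, and the rest accept the bailout. Types in $(k,c)$ accept the bailout and do not sell again. Higher types never sell.

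Recipients are offered $k-S$ in $t=2$. Market sellers receive their mean value, $k-S+\Delta$, in each period. The discount $\Delta$ measures stigma. Indifference between the two ways of selling twice requires

$$c=k+(1+\delta)\Delta.\tag{4}$$

**Lemma 2.** *Let $k\ge I+S$ and $\Delta>0$. Put $M=\pi(k)/\Delta$, and define $c$ by (4).*

*(i) For any density, suppose $0<M<F(k)$ and some group of types in $[0,k]$ has mass $M$ and mean $k-S+\Delta$. Suppose also that*

$$\pi(x)<M(k+\Delta-x)\quad\text{for all }x>k,\tag{5}$$

$$\int_c^x(\theta+S-x)\,dF<M(x-k-\Delta)\quad\text{for all }x>c.\tag{6}$$

*Then the offer $p_g=c-S$ has an SSE with cutoff $k$ and stigma $\Delta$. Condition (5) implies $k<\theta_0<k+\Delta$, and (6) holds whenever $S(1-F(c))\le\delta\pi(k)$.*

*(ii) In a regular economy with $k<\theta_0$, such an SSE exists if and only if (6) holds and $M_0(k)\le M\le h(k)$. The last two inequalities imply (5).*

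*Proof.* See Appendix A.3. ∎

CCR report that their Online Appendix states the buyers' no-deviation conditions and proves them sufficient. Part (i) plays that role here, and we claim no novelty for it.

Part (ii) shows that the distribution above $\theta_0$ matters only through (6), which keeps buyers from bidding for the holdouts. We can therefore secure an SSE by making high types rare. Doing so also makes laissez-faire nearly efficient.

**Lemma 3.** *Take a regular economy with $\theta_0+2S\le1$, a sustainable $k\in[I+S,\theta_0)$, and $M\in[M_0(k),h(k)]$. Let*

$$f_K(\theta)\propto f(\theta)\exp\{-K((\theta-\theta_0)^+)^3\}.$$

*The economy with density $f_K$ is regular and has the same $\theta_0$, and $F_K(\theta_0)\to1$ as $K\to\infty$. For large $K$, it has an SSE with cutoff $k$ and stigma $\pi(k)/M$, at an offer $p_g\in(p_0,1-S)$.*

*Proof.* The density $f_K$ is log-concave. On $[0,\theta_0]$, the functions $F$, $\pi$, $h$ and $M_0$ are all multiplied by one constant, which tends to $1/F(\theta_0)$. Scale $M$ by the same constant. The new profit function vanishes at $\theta_0$, and by the proof of Lemma 1 it has no other positive zero. Since $c>\theta_0$, we have $1-F_K(c)\to0$, so (6) eventually holds. Finally, (3) gives $\Delta<S$, so $c<\theta_0+2S\le1$. ∎

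**Theorem 2 (One offer can halve the market).** *Fix $\delta\in(0,1]$.*

*(i) In every SSE of a regular economy, $\Delta<S$ and*

$$S\,[F(\theta_0)-V_2]\le\Delta\,(V_2-M),\qquad\text{so that}\qquad \frac{V_2}{F(\theta_0)}>\frac{S}{S+\Delta}.$$

*(ii) For every $d\in(0,1)$, there is a sequence of regular economies, offers $p_g\in(p_0,1-S)$ and SSE along which*

$$F(\theta_0)\to1,\qquad \frac\Delta S\to d,\qquad V_2\to\frac1{1+d}.$$

*Hence neither $1/2$ nor $3/4$ in Theorem 1 can be improved, even for a single transparent offer.*

*Proof.* See Appendix A.4. ∎

Part (i) bounds a counterfactual loss by equilibrium quantities. The left side of the first inequality is the project surplus destroyed in $t=2$. The right side is the stigma discount times the mass of recipients who pay it. Part (ii) shows that the resulting bound is tight for every relative size of the discount.

### IV.2 Uniform Distribution Example

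Take CCR's example, $F(\theta)=\theta$, $S=1/4$ and $I=1/10$, with $\delta=1$. Here $\theta_0=1/2$ and $\tau(k)=2(k-S)$, so $\underline\theta=3/8$. No policy can destroy more than a quarter of second-period trade.

The single offer $p_g=1/2$ reaches this floor, with $M=1/8$, $\Delta=3/16$ and $c=3/4$. For $y=x-c\le1/4$, condition (6) reads $y/8-y^2/2<3/128$, which holds. For larger $y$, the left side of (6) only falls. Total investment is $9/8$, against $1$ under laissez-faire, in line with CCR's finding.

That gain depends on the upper tail. After thinning the tail as in Lemma 3, the same offer and cutoffs still form an SSE. But $V/(2F(\theta_0))$ now tends to $7/8$.

The same device shows that CCR's bound $p_g<2\theta_0-p_0$ on the offers admitting an SSE is best possible. Taking $M=M_0(k)$ gives $\Delta=k/2$ and $p_g=2k-S$, which tends to $3/4=2\theta_0-p_0$ as $k\uparrow1/2$. By Lemma 3, each of these offers has an SSE once the tail is thin enough.

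**Remark 2 (CCR's auxiliary condition).** CCR also assume that $2\,\mathbb E[\theta\mid a<\theta<b]-m(a)$ increases in $a$. Every positive nonincreasing density satisfies this. Indeed, write $P=F(b)-F(a)$ and $E=\mathbb E[\theta\mid a<\theta<b]$. Then $E-a\ge P/(2f(a))$, so $\partial E/\partial a=f(a)(E-a)/P\ge1/2$, while $m'(a)=f(a)(a-m(a))/F(a)<1$. The thinned uniform economies therefore satisfy the condition. Under it, the tight constant for $V_2/F(\theta_0)$ lies in $[1/2,3/4]$; we do not determine it.

### IV.3 When Every Offer Can Backfire

CCR analyze offers in $(p_0,1-S)$. One might hope that some offer in this range always guarantees laissez-faire investment. This fails even for a strictly log-concave, decreasing density, which meets all their assumptions.

**Theorem 3 (No safe offer).** *Let $f(\theta)=2(1-\theta)$, $S=9/20$, $I=1/10$ and $\delta=1$. Every transparent offer $p_g\in(p_0,1-S)$ has an SSE with $V<2F(\theta_0)$.*

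*Proof.* See Appendix A.5. ∎

Up to a constant, welfare in CCR is $SV$ less the deadweight cost of any deficit. These equilibria are therefore worse than laissez-faire even if public funds are free. The same offers may also have better equilibria; the theorem concerns what the government can guarantee.

## V. Beyond Log-Concavity

For regular economies, the worst-case ratio does not depend on whether disclosure is random. For other economies it does.

**Theorem 4 (Arbitrary densities).** *Fix $\delta\in(0,1]$, and allow any density $f$.*

*(i) Under deterministic disclosure, every equilibrium of every menu has $V_2>F(\theta_0)/e$.*

*(ii) There is a sequence of economies, single transparent offers and SSE with $F(\theta_0)\to1$ and $V_2\to1/e$.*

*(iii) For every $\varepsilon>0$, there is an economy with $F(\theta_0)=1$ in which a policy with four programs and random disclosure over three signals has an equilibrium with $V_2<\varepsilon$.*

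*Proof.* See Appendix A.6. ∎

Part (i) rests on two facts. The freeze must begin within distance $S$ of $\theta_0$. In addition, buyers leave a pool frozen only if its supply curve lies below an exponential with growth rate $1/S$. In part (iii), random disclosure removes a tiny, carefully composed group from a market that barely supports trade in its best assets. The rest of the market then falls to a much lower price.

## VI. Related Literature

The model, the structure of SSE and the finding that a bailout can worsen the later freeze are due to CCR. They build on Philippon and Skreta (2012) and Tirole (2012), in which each firm has one investment opportunity. Ennis (2019) and Gorton and Ordoñez (2020) study stigma and secrecy at lending facilities. CCR's policy analysis seeks the best equilibrium outcome. We seek the worst, and none of our proofs uses their welfare results.

Levin (2001) examines when better information raises trade in the lemons market of Akerlof (1970). Carroll (2013) bounds the gains from trade at a fixed price across information structures, and Kartik and Zhong (2026) characterize payoffs across information structures when the seller posts the price. Di Giovan Paolo and Higueras (2025) design optimal public signals for competitive lemons markets. In these papers, the information structure is not constrained by a seller's earlier choice from a menu. Remark 1 shows that this constraint is essential to our bound. Dworczak (2020) studies disclosure of elicited information to an aftermarket, with a focus on optimal design.

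Durvasula and Roughgarden (2026) prove worst-equilibrium guarantees for bilateral trade under adverse selection. They compare a single trade with the first best, whereas we compare a competitive market after an intervention with the same market left alone. The exponential pool in Theorem 4(ii), which leaves buyers nearly indifferent among prices, is an analogue of the extremal markets in Bergemann, Brooks and Morris (2015).

## VII. Conclusion

With a log-concave density, a partial freeze and unrationed offers, bailout stigma can destroy nearly half of the post-bailout market, and never half or more. One transparent offer is enough to approach this limit. Our worst-case examples are economies that need almost no help: the bailout has few new projects to fund but a large market to damage.

The bounds use the absence of rationing, the privacy of market sales and the restriction to one round of intervention. Whether comparable floors survive without these assumptions remains open.

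## References

Akerlof, G. (1970). "The Market for 'Lemons': Quality Uncertainty and the Market Mechanism." *Quarterly Journal of Economics* 84, 488–500.

Armantier, O., E. Ghysels, A. Sarkar and J. Shrader (2015). "Discount Window Stigma during the 2007–2008 Financial Crisis." *Journal of Financial Economics* 118, 317–335.

Bagnoli, M. and T. Bergstrom (2005). "Log-Concave Probability and Its Applications." *Economic Theory* 26, 445–469.

Bergemann, D., B. Brooks and S. Morris (2015). "The Limits of Price Discrimination." *American Economic Review* 105, 921–957.

Carroll, G. (2013). "Robust Trade in Lemons Markets." Working paper, Stanford University.

Che, Y.-K., C. Choe and K. Rhee (2024). "Bailout Stigma." *Journal of Finance* 79. arXiv:2006.05640.

Di Giovan Paolo, A. and J. Higueras (2025). "Persuasion in Lemons Markets." arXiv:2510.01413.

Durvasula, N. and T. Roughgarden (2026). "The Price of Anarchy in Markets for Lemons." arXiv:2611.14858.

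Dworczak, P. (2020). "Mechanism Design with Aftermarkets: Cutoff Mechanisms." *Econometrica* 88, 2629–2661.

Ennis, H. (2019). "Interventions in Markets with Adverse Selection: Implications for Discount Window Stigma." *Journal of Money, Credit and Banking* 51.

Gorton, G. and G. Ordoñez (2020). "Fighting Crises with Secrecy." *American Economic Journal: Macroeconomics* 12(4), 218–245.

Kartik, N. and W. Zhong (2026). "Lemonade from Lemons: Information Design and Adverse Selection." *Theoretical Economics* 21, 281–324.

Levin, J. (2001). "Information and the Market for Lemons." *RAND Journal of Economics* 32, 657–666.

Philippon, T. and V. Skreta (2012). "Optimal Interventions in Markets with Adverse Selection." *American Economic Review* 102, 1–28.

Tirole, J. (2012). "Overcoming Adverse Selection: How Public Intervention Can Restore Market Functioning." *American Economic Review* 102, 29–59.

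## Appendix: Proofs

### A.1 Proof of Lemma 1

A positive log-concave density on $(0,1)$ is bounded and locally Lipschitz, and $F/f$ is nondecreasing (Bagnoli and Bergstrom, 2005). We have $\pi'=f\,(S-F/f)$ on $(0,1)$ and $\pi'=-1$ above $1$. Hence $\pi$ is first nondecreasing and then strictly decreasing. It is positive near $0$, so it has exactly one positive zero, and $h>0$ there. This proves (i).

If $h(k)>0$, then $F/f>S$ on $[k,1)$. Monotonicity of $F/f$ gives $f'\le f^2/F<f/S$ almost everywhere on that interval, so $h$ is strictly increasing there. Above $1$, we have $h=1>h(k)$. Integrating gives the first claim in (ii). For (1), note that

$$\pi(k)=\int_k^{\theta_0}\Big(\frac Ff-S\Big)\,dF\ge\frac{h(k)}{f(k)}\,[F(\theta_0)-F(k)].\qquad∎$$

### A.2 Proof of Theorem 1

We begin with three observations that hold in any equilibrium, for any density.

**(O1)** Each $u_a$ is convex, and so is $U$. If $a$ is optimal for $\theta$, every subgradient of $u_a$ at $\theta$ is a subgradient of $U$. Hence, for almost every $\theta$ and every action $a$ optimal for it,

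$$\Pr\nolimits_a(C=\theta)=0\qquad\text{and}\qquad -U'(\theta)=q_a+\delta\Pr\nolimits_a(C>\theta).$$

**(O2)** Let $v$ be the payoff from holding out. Suppose a positive mass of firms hold out, and let $\theta^*$ be the essential infimum of their types. Then $U=v$ on $[\theta^*,\infty)$. Indeed, $U(\theta^*)=v(\theta^*)$ by continuity. The slope of $v$ is at least $-\delta$, while every selling action has a payoff with slope at most $-1$.

**(O3)** Let $y$ be the lowest point in the support of the posterior after a signal. If $y\ge I$, then $C\ge y+S$. Otherwise the price $y$ would attract sellers without making a loss, contrary to (E2).

**Proof of Part (i).** Let $k$ be the essential infimum of $C$ on the event $\{C>0\}$, with $k=\infty$ if that event is null. Thus $k\ge I+S$.

*Step 1. If a positive mass of firms hold out, then $\theta^*>k$ or $\theta^*\ge\theta_0$.*

Suppose instead that $\theta^*\le k$ and $\theta^*<\theta_0$. Non-participation has positive probability, so it almost never leads to a cutoff in $(0,k)$. Hence $v$ is affine on $[0,\theta^*]$.

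Let a first-period buyer offer $p_0$. By accepting, type $\theta$ gains

$$\theta_0-\theta+v(\theta)-U(\theta).$$

This function is concave on $[0,\theta^*]$, and by (O2) it equals $\theta_0-\theta$ from $\theta^*$ onward. It is therefore positive exactly on an interval with right endpoint $\theta_0$. The types in that interval have mean at least $m(\theta_0)=p_0$, contradicting (E3).

*Step 2. $C>0$ almost surely.*

Let $x=\min\{k,\theta_0\}\ge I+S$ and $z(\theta)=\Pr(C=0\mid\theta)$. By Step 1, almost all types below $x$ sell in $t=1$. For these types, (O1) gives $-U'=1+\delta(1-z)$. Since $U$ is convex, we may take $z$ nondecreasing on $[0,x]$. Thus

$$\int_0^x(\theta+S-x)\,z(\theta)\,dF\ge z(x-S)\,\pi(x)\ge0.$$

The left side is the profit from offering cutoff $x$ after all signals with $C=0$. By (E2), it can be nonnegative only if $\Pr(C=0,\ \theta<x)=0$. Almost every such signal then has a posterior supported on $[x,1]$, which (O3) rules out. So $C\ge k$ almost surely.

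If $k\ge\theta_0$, Steps 1 and 2 prove part (i). Assume from now on that $k<\theta_0$. By Step 1, we can fix $x=k+\varepsilon<\theta_0$, with $0<\varepsilon<S$ so small that almost all types below $x$ sell in $t=1$. Let $\bar f=\sup f$, and define

$$\Gamma(y)=\frac{U(y)-U(0)+(1+\delta)y}{\delta},\qquad R=\Gamma(x),\qquad r(\theta)=\mathbb E[(x-C)^+\mid\theta].$$

*Step 3. We have $R>0$, and*

$$r\le R\ \text{ a.e. on }[0,k],\qquad\int_k^xr\,dF\le2\bar f\varepsilon R.\tag{A1}$$

By (O1), $\Gamma'(\theta)=\Pr(C<\theta\mid\theta)$ for almost every $\theta<x$. So $\Gamma$ vanishes on $[0,k]$ and is nondecreasing on $[k,x]$.

Every selling action satisfies

$$u_a(y)=u_a(0)-(1+\delta)y+\delta\,\mathbb E_a[(y-C)^+].$$

If type $\theta<x$ chooses $a$, then $U(x)-U(\theta)\ge u_a(x)-u_a(\theta)$. Averaging over that type's choices and using $C\ge k$ gives

$$r(\theta)\le R-\Gamma(\theta)+\mathbb E[(\theta-C)^+\mid\theta]\le R+\varepsilon\,\Gamma'(\theta).$$

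Since $\Gamma'=0$ below $k$ and $\int_k^x\Gamma'=R$, this yields (A1).

If $R=0$, then $r=0$ almost everywhere on $[0,x]$. The signals with $C<x$, which have positive probability, would then have posteriors supported on $[x,1]$. This contradicts (O3).

*Step 4. The cutoff $k$ is sustainable.*

Multiply the zero-profit condition in (E2) by $(x-C)^+$ and take expectations:

$$\mathbb E\big[(x-C)^+(\theta+S-C)\mathbf 1\{\theta<C\}\big]=0.$$

Where the weight is positive, $0\le C-k<\varepsilon$. Types below $k$ always sell. For sellers with types in $[k,x)$, the factor $\theta+S-C$ lies in $(0,S)$. Hence, by (A1),

$$\Big|\int_0^k(\theta+S-k)\,r\,dF\Big|\le(1+2S\bar f)\,\varepsilon R.\tag{A2}$$

Next, consider offering cutoff $x$ after all signals with $C<x$. By (E2), this earns at most zero. Subtracting the zero-profit condition for those signals gives

$$\mathbb E\big[(\theta+S-x)\mathbf 1\{C\le\theta<x\}\big]\le\mathbb E\big[(x-C)^+\mathbf 1\{\theta<C\}\big]\le\int_0^xr\,dF.$$

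The left side is at least $(S-\varepsilon)\int_k^x\Gamma'f\,d\theta$. By (A1),

$$\int_0^kr\,dF\ge R\,\Big[(S-\varepsilon)\min_{[k,x]}f-2\bar f\varepsilon\Big].\tag{A3}$$

Now form the group containing the fraction $r(\theta)/R\le1$ of each type $\theta\le k$. Write its mass as $F(t_\varepsilon)$, and let $t$ be a limit point of $t_\varepsilon$ as $\varepsilon\to0$. By (A3), $F(t)\ge Sf(k)>0$. By (A2), the mean of the group tends to $k-S$. That mean is at least $m(t_\varepsilon)$, so $m(t)\le k-S$ and $t\le\tau(k)$. Thus $F(\tau(k))\ge Sf(k)$.

It follows that $k\ge\underline\theta$. Together with Steps 1 and 2, this proves part (i).

**Proof of Part (ii).** At $k=\underline\theta$, we have $h(k)=M_0(k)$, so $0<\pi(k)<Sh(k)$ by (3). Inequality (1) gives

$$F(\theta_0)-F(\underline\theta)<Sf(\underline\theta)=F(\tau(\underline\theta))<F(\underline\theta).$$

For the second claim, note that every type $\theta<\theta_0$ has $U(\theta)>0$, since some program pays at least $p_0$. If such a type holds out and its signal is deterministic, it must sell in $t=2$. So all types below $\theta_0$ sell at least once, and $V\ge F(\theta_0)+F(\underline\theta)>\frac32F(\theta_0)$.

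**Proof of Part (iii).** Let $k=\underline\theta$, $M=M_0(k)=h(k)$ and $\Delta=\pi(k)/M<S$. Offer the prices $1$ and $1-\delta\Delta$, both of which exceed $p_0$. Let the types in $(\tau(k),k)$ choose the lower price, and let all others choose the higher one. Assign cutoff $k+\Delta$ to the first group and cutoff $k$ to the second. Off the path, buyers treat non-participants like the second group.

Types below $k$ are indifferent between the programs, and higher types prefer the higher price. Holding out is worse for everyone. A private offer in $t=1$ attracts firms only if it exceeds $1$, and then it makes a loss.

By (3), the first group has mean $k-S+\Delta$. All its members sell in $t=2$ at that price, so higher bids lose money. In the second group, a cutoff $x\ge k$ earns

$$\pi(x)-M(k+\Delta-x)=\pi(x)-\pi(k)+h(k)(x-k).$$

This is zero at $x=k$ and negative for $x>k$, by Lemma 1. ∎

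### A.3 Proof of Lemma 2

**Proof of Part (i).** We have $\pi(k)>0$, and (5) makes $\pi$ negative from $k+\Delta$ onward. Hence $k<\theta_0<k+\Delta$ and $p_g>p_0$. Let the given group be the market sellers.

*Firms.* Accepting the bailout, selling to the market and holding out yield, respectively,

$$c-\theta+\delta(k-\theta)^+,\qquad k+\Delta-\theta+\delta(k+\Delta-\theta)^+,\qquad\delta(k+\Delta-\theta)^+.$$

By (4), the first two agree on $[0,k]$, and the first is larger above $k$. The second exceeds the third below $k+\Delta$. From there on, the third is zero, and the first is positive exactly when $\theta<c$. So (E1) holds.

*Second-period buyers.* Among recipients, a cutoff $x\in[k,c]$ earns $\pi(x)-M(k+\Delta-x)$. This is zero at $k$ and negative afterward, by (5). Cutoffs above $c$ pay more for the same assets. Among non-recipients, cutoff $k+\Delta$ breaks even. Cutoffs in $(k+\Delta,c]$ pay more for the same assets, and higher cutoffs lose money by (6).

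*First-period buyers.* Consider a deviating offer with cutoff $b$. If $b\le k+\Delta$, no firm strictly prefers it. If $k+\Delta<b\le c$, it is strictly preferred by exactly the types below

$$y=k+\Delta-(c-b)/\delta\in(k,k+\Delta].$$

Its profit is then

$$\pi(y)-(b-y)F(y)<M(k+\Delta-y)-(b-y)F(y)<0.$$

If $b>c$, it attracts all types below $b$ and earns $\pi(b)<0$.

Finally, the left side of (6) is at most $S(1-F(c))$, and the right side exceeds $M\delta\Delta=\delta\pi(k)$. This gives the sufficient condition for (6).

**Proof of Part (ii).** In an SSE, zero profit on recipients implies that the market sellers have mass $M=\pi(k)/\Delta$. The recipients below $k$ have mean $k-S$, so their mass is at most $F(\tau(k))$. Thus $M\ge M_0(k)$. The profit on recipients has right derivative $M-h(k)$ at $k$, so $M\le h(k)$. Condition (6) follows from (E2) for non-recipients.

Conversely, suppose $M_0(k)\le M\le h(k)$. Form a group of mass $M$ from all types in $(\tau(k),k)$ and a constant fraction of those in $[0,\tau(k)]$. The latter have mean $k-S$, so by (3) the group has mean $k-S+\pi(k)/M$. Lemma 1 and $M\le h(k)$ give (5). Now apply part (i). ∎

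### A.4 Proofs of Theorem 2 and Remark 1

**Proof of Part (i).** By Lemma 2 and (3), $\Delta=\pi(k)/M\le\pi(k)/M_0(k)<S$. Since $M\le h(k)=F(k)-Sf(k)$, inequality (1) gives

$$S\,[F(\theta_0)-F(k)]\le Sf(k)\,\Delta\le[F(k)-M]\,\Delta.$$

The claims follow because $V_2=F(k)$ and $M>0$.

**Proof of Part (ii).** Lemma 3's conditions on $k$ and $M$ are unaffected by rescaling masses. We therefore work with the unnormalized cdf $F(\theta)=e^{n\theta}-1$ on $[0,1]$, with $n$ large. Put

$$L=\frac n2,\qquad\rho=\frac L{e^L-1},\qquad S=\frac{1-\rho}n,\qquad I=\frac18.$$

Direct computation gives

$$n\pi(x)=nx-\rho\,(e^{nx}-1),\qquad h(x)=\rho\,e^{nx}-1,$$

so $\theta_0=1/2$. Choose $k$ with $nk=L-\ln(1+d)$. As $n\to\infty$,

$$h(k)=\frac L{1+d}+O(1),\qquad n\pi(k)=\frac{Ld}{1+d}+O(1),\qquad\frac{F(k)}{F(\theta_0)}\to\frac1{1+d}.$$

With $M=h(k)$ and $\Delta=\pi(k)/M$, we obtain $\Delta/S\to d$.

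To check that $k$ is sustainable, define $t<k$ by $F(t)=Sf(k)$. Then $e^{nt}>(1-\rho)e^{nk}$, so $n(k-t)\to0$. Since $d<1$, for large $n$ we have

$$\int_t^k(\theta+S-k)\,dF\ge h(k)\,[S-(k-t)]>h(k)\,\Delta=\pi(k).$$

Hence $\int_0^t(\theta+S-k)\,dF<0$. This means $t<\tau(k)$, so (2) holds.

Apply Lemma 3, with $K$ growing fast enough in $n$. The resulting economies have $F_K(\theta_0)\to1$ and $V_2=F_K(k)\to1/(1+d)$. First-period volume $F_K(c)$ tends to one. Letting $d\uparrow1$ gives the constants $1/2$ and $3/4$. ∎

**Proof of Remark 1.** Use the thinned economies just constructed, with masses scaled so that $F(\theta)=e^{n\theta}-1$ on $[0,1/2]$. Then $\pi'\le1$ everywhere. Now take $k=1/4$. Send a bad signal to all types in $[0,\tau(k)]$ and to the fraction

$$\beta=\frac{F(\tau(k))}{F(k)+2}$$

of each type above $k$. Send a good signal to the rest.

After the bad signal, cutoff $k$ breaks even. A cutoff $x>k$ earns

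$$\beta\,[\pi(x)-\pi(k)+F(k)(x-k)]-F(\tau(k))(x-k)<0.$$

So no type above $k$ sells after that signal.

Uniformly for $t\in[1/8,1/2]$, we have $m(t)=t-1/n+o(1/n)$. Since $\tau(k)>k-S$, it follows that $n(k-\tau(k))\to0$, and so $\beta\to1$. The share of types below $k$ tends to zero. Hence the share of firms that trade tends to zero. ∎

### A.5 Proof of Theorem 3

Since $m(3/4)=3/10$, we have $\theta_0=3/4$. Laissez-faire leaves a mass $2(1/4)^2=1/8$ of projects unfunded.

Write $k=1-z$ with $z\in(1/4,\,0.42]$. Then

$$F(k)=1-z^2,\qquad Sf(k)=0.9z\le0.378,\qquad h(k)=1-z^2-0.9z\ge0.4456.$$

Also $k-S\ge0.13>I$. Because $f$ is decreasing, $m(t)\le t/2$. Thus $\tau(k)\ge0.26$ and $F(\tau(k))\ge0.4524$, so $k$ is sustainable.

Take $M=h(k)$ and $c=k+2\pi(k)/h(k)$. Since $c>\theta_0$, the left side of (6) is at most $Sf(\theta_0)(x-c)=0.225\,(x-c)$. So (6) holds, and Lemma 2 gives an SSE.

The cutoff $c$ is continuous in $z$ and tends to $3/4$ as $z\downarrow1/4$. At $z=0.42$, we have $\pi(k)=\int_k^{3/4}h>0.099$ and $h(k)=0.4456$, so $c>1$. Every $c\in(3/4,1)$, and hence every $p_g\in(p_0,1-S)$, arises in this way.

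Such an SSE leaves a mass $z^2+(1-c)^2$ of projects unfunded. If $z\ge0.36$, this exceeds $1/8$. Otherwise, put $y=z-1/4\in(0,0.11)$. Then $h(k)>0.54$, and $h'\le1.62$ on $[k,\theta_0]$. Hence $\pi(k)/h(k)\le y+\frac32y^2$, so

$$1-c\ge\tfrac14-y-3y^2>0.$$

Therefore

$$z^2+(1-c)^2\ge\big(\tfrac14+y\big)^2+\big(\tfrac14-y\big)^2-\tfrac32y^2=\tfrac18+\tfrac12y^2>\tfrac18.\qquad∎$$

### A.6 Proof of Theorem 4

**Proof of Part (i).** Each action $a$ now leads to a sure cutoff $c_a$. Let $c_\varnothing$ be the cutoff of non-participants. Taking suprema over all selling actions, define

$$B=\sup_a\,(p_a+S),\qquad A=\sup_a\,(p_a+S+\delta c_a),\qquad k=\frac{A-B}{\delta}\ge0.$$

The best payoff from selling in $t=1$ is

$$\max\{A-\delta\theta,\ B\}-\theta=B-\theta+\delta(k-\theta)^+.$$

A first-period seller with $\theta<k$ must choose an action with $p_a+S+\delta c_a=A$, and so faces $C\ge k$. One with $\theta>k$ must choose an action with $p_a+S=B$, and so faces $C\le k$.

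*Step 1. Almost all types below $\theta_0$ sell in $t=1$.*

Suppose not, and take $\theta^*$ from (O2). A private offer $p_0$ beats holding out exactly when $\theta<\theta_0$. It beats the best selling payoff exactly when

$$\theta_0-B+\delta\big[(c_\varnothing-\theta)^+-(k-\theta)^+\big]>0.$$

This expression is monotone in $\theta$, and by (O2) it is positive on $[\theta^*,\theta_0)$. So the offer attracts an interval of types with positive mass and right endpoint $\theta_0$. Their mean is at least $p_0$, contradicting (E3).

It follows that $V_2\ge F(\min\{k,\theta_0\})$. We may therefore assume $F(k)<F(\theta_0)$. Define

$$G(x)=\Pr(\theta<x,\ C\le k),\qquad\Phi(x)=\int_0^xG,\qquad\pi_G=SG-\Phi.$$

The group described by $G$ contains all types in $(k,\theta_0)$. Its members below $k$ face $C=k$, so zero profit gives $\pi_G(k)=0$. By (E2), $\pi_G(\theta_0)<0$.

*Step 2. We have $G(k)>0$, $k\ge I+S$ and $k>\theta_0-S$.*

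If $G(k)=0$, then $\pi_G(\theta_0)=\int_k^{\theta_0}(\theta-p_0)\,dF\ge0$, a contradiction. So some firms sell at cutoff $k$, and $k\ge I+S$. Moreover,

$$0<\pi(\theta_0)-\pi_G(\theta_0)=\int_0^k(\theta-p_0)\,d(F-G),$$

which requires $k>p_0=\theta_0-S$.

*Step 3. We have $F(\theta_0)<e\,F(k)$.*

By (E2), $S\Phi'\le\Phi$ on $[k,\theta_0]$, with equality at $k$. Hence

$$SG(\theta_0)\le\Phi(\theta_0)\le\Phi(k)\,e^{(\theta_0-k)/S}<e\,SG(k).$$

Consequently,

$$F(\theta_0)=F(k)+G(\theta_0)-G(k)<F(k)+(e-1)G(k)\le e\,F(k)\le e\,V_2.$$

In the next two parts, we measure values in units of $S$ and leave masses unnormalized. Rescaling puts the types in $[0,1]$ and gives total mass one.

**Proof of Part (ii).** Let $S=I=1$, with types in $[0,5]$. For small $\gamma>0$, put $\alpha=1-\gamma^2/3$ and $\eta=\delta\gamma(1-\gamma)/2$. The population has two parts.

- The market sellers have density $1/2$ on $[2-2\gamma,2]$.
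- All other firms have density $1/2$ on $[0,2]$, density $\alpha e^{\alpha(\theta-2)}$ on $(2,3]$, and density $\eta$ on $(3,5]$.

Take $k=2$, $M=\gamma$ and $\Delta=1-\gamma$. Let $\tilde\pi$ be the profit function of the second part. Then $\tilde\pi(2)=0$. Its derivative is $(\alpha-1)e^{\alpha(x-2)}<0$ on $(2,3)$ and is also negative above $3$. For $x\ge2$,

$$\pi(x)=\tilde\pi(x)+\gamma\,(3-\gamma-x),$$

so $\pi(k)=M\Delta$ and (5) holds. For small $\gamma$, (4) gives $c\in(3,4)$. The mass above $c$ is at most $2\eta=\delta\pi(k)$, so (6) holds. Lemma 2 gives an SSE with cutoff $2$.

Finally, $\pi(3-2\gamma)\ge\gamma^2-e\gamma^2/3>0$, so $\theta_0>3-2\gamma$. As $\gamma\to0$, the total mass and the mass below $\theta_0$ both tend to $e$, while the mass below $k$ tends to $1$.

**Proof of Part (iii).** Let $S=I=1$. We choose $N$ large, then $\eta>0$ small, and then $\sigma>0$ smaller still. There are four classes of firms, with mean values $1,\,2,\,N,\,2N$ and masses $1,\,1,\,4,\,w$, where $w=8N-9+\eta$. Each class is uniformly distributed within distance $\sigma$ of its mean.

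Buying all assets at price $2N-1$ earns

$$w-(2N-2)-(2N-3)-4(N-1)=\eta>0.\tag{A4}$$

So for small $\sigma$, every firm trades under laissez-faire.

Class $j$ chooses program $j$. Let $\kappa=[6N(2N-3)-1]/w=\frac32N+O(1)$. Signals are drawn as in the table, and the remaining probability goes to the low signal. Non-participants always receive the low signal.

| Program | Middle signal | High signal |
|:---:|:---:|:---:|
| 1 | $0$ | $\frac95\eta$ |
| 2 | $6N\eta$ | $0$ |
| 3 | $0$ | $\eta$ |
| 4 | $\kappa\eta$ | $\eta$ |

*Second-period buyers.* Buying an entire pool at price $2N-1$ earns $-\eta$ in the middle pool and $\eta\,(0.4N-1.4+\eta)>0$ in the high pool. By (A4), it earns $\eta\,(3.4-0.4N-\eta)<0$ in the low pool. Buying classes 1–3 of the low pool at price $N-1$ earns an amount that tends to $9-2N<0$ as $\eta\to0$.

In the low and middle pools, any bid that attracts part of class 3 or class 4 earns at most one of these negative amounts plus $O(\sigma)$. So for small $\sigma$, the following break-even cutoffs satisfy (E2).

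- In the low pool, only classes 1 and 2 sell, and $c_{\rm lo}\to5/2$ as $\eta\to0$.
- In the middle pool, only class 2 sells, and $c_{\rm mid}=3$.
- In the high pool, everyone sells, and $c_{\rm hi}\in(2N+\sigma,\,2N+1)$.

*Firms.* Write the expected cutoff under program $j$ as $c_{\rm lo}+\eta D_j$. Then

$$D_1=\tfrac95D_3,\qquad D_2=6N(c_{\rm mid}-c_{\rm lo}),\qquad D_3=c_{\rm hi}-c_{\rm lo},\qquad D_4=D_3+\kappa\,(c_{\rm mid}-c_{\rm lo}).$$

Set $p_3=p_4=2N+2$, and $p_j=2N+2+\delta\eta\,(D_4-D_j)$ for $j=1,2$. All four prices exceed $p_0$ for small $\eta$.

Classes 1 and 2 sell after every signal. They are indifferent among programs 1, 2 and 4, and prefer these to program 3.

Classes 3 and 4 sell only after the high signal, so they are indifferent between programs 3 and 4. For a type $\theta$ in these classes, switching to program 2 changes the payoff by $\delta\eta$ times

$$D_4-D_2-(c_{\rm hi}-\theta)\le\big(2+\tfrac34-3\big)N+O(1)<0.$$

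Switching to program 1 changes it by $\delta\eta$ times

$$\kappa\,(c_{\rm mid}-c_{\rm lo})-\tfrac45(\theta-c_{\rm lo})\le\big(\tfrac34-\tfrac45\big)N+O(1)<0.$$

Holding out is worse than program 3 for every type. So (E1) holds.

*First-period buyers.* A private offer attracts firms only if it exceeds $2N+2$, which is above every asset value. So (E3) holds.

In this equilibrium, classes 3 and 4 sell in $t=2$ with probability $\eta$. After normalizing masses,

$$V_2\le\frac2{8N-3}+\eta,$$

which can be made smaller than any $\varepsilon>0$. ∎
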